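# Active Learning of Deep Neural Networks with Doubly Logarithmically Many Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane active learners are charged for the examples they misclassify, each of which cuts the set of candidate models. For deep networks the known guarantees are geometric, so the number of cuts needed to label a pool of $n$ points grows like $\log n$. We determine the optimal dependence on $n$ for ReLU networks of any depth with $W$ arbitrary real parameters. With query synthesis, $\mathrm{poly}(W)$ expected cuts label any finite pool, regardless of its size. Without synthesis, $\mathrm{poly}(W)\log\log n$ expected cuts label a pool drawn from any known log-concave distribution, and $\Omega(W\log\log(n/W))$ are necessary already for two-layer networks in the plane. No margin, genericity or precision assumption is made. To our knowledge, a doubly logarithmic bound was previously available only for linear classifiers under the uniform distribution on the sphere. Our learners are not computationally efficient.

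## 1 Introduction

An active learner chooses which example to examine next. In the cutting-plane approach, it predicts the label of that example and makes a cut when the prediction is wrong. Louche and Ralaivola (2015) developed this approach for linear models. Zhang, Zhang and Pilanci (2025) extended it to ReLU networks and proved that each cut removes a constant fraction of the volume of a lifted parameter set.

That guarantee makes no use of how the example was chosen. The classical halving algorithm likewise achieves a geometric rate on examples in any order. It is therefore natural to ask how much faster a deep network can be learned when the examples are chosen well.

We show that the improvement is exponential or better. If inputs can be synthesized, the number of cuts needed to reach prediction error $\varepsilon$ does not depend on $\varepsilon$. If inputs must come from a log-concave pool, it is proportional to $\log\log(1/\varepsilon)$. Both bounds are polynomial in the number of parameters, although the decision boundary may have exponentially many facets, and both hold for every target network.

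## 2 Notation

Fix a feedforward ReLU architecture with $d$ inputs, $N$ hidden units, $L$ layers and $W$ weights and biases. Skip connections are allowed, and $d,N,L\le W$. A parameter $\theta\in\mathbb R^W$ gives an output $f(x;\theta)$ and a classifier equal to $+1$ if $f(x;\theta)>0$ and $-1$ otherwise. We call these classifiers *networks* and write $v$ for their VC dimension. The target is $h^*$, with parameter $\theta^*$.

For an activation pattern $\pi\in\{0,1\}^N$, let $f_\pi(x;\theta)$ be the output when the $j$-th ReLU is replaced by multiplication by $\pi_j$. It is affine in $x$, and its coefficients are polynomials in $\theta$ of degree at most $L$.

Logarithms are in base 2. The expression $\mathrm{poly}(W)$ denotes a quantity bounded by a fixed polynomial that does not depend on the architecture.

## 3 Preliminaries

**Counting Cuts.** The learner is given an unlabeled pool $X$ of $n$ points. It *inspects* a point by predicting its label and then seeing the true label. A wrong prediction is a *cut*. Looking up a label already seen is free, and every pool point must eventually be inspected. With *query synthesis*, any point of $\mathbb R^d$ may be inspected. With *limited queries*, only pool points may be inspected.

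This is the accounting in the query-synthesis and limited-query algorithms of Zhang et al. (2025), where an example is charged to the budget only if it is misclassified. In learning theory it is called self-directed learning (Goldman and Sloan, 1994). If every label were charged, no fast rate could hold for all targets: a small network can hide an interval of mass $\varepsilon$ in $[0,1]$, and finding it takes $\Omega(1/\varepsilon)$ labels.

**Linear Models (Diakonikolas et al., 2023).** For homogeneous halfspaces and a uniform pool on the sphere, $O(d\log\log n)$ cuts suffice, whereas a random order forces $\Omega(d\log n)$. The upper bound exploits the linear structure: a mistake at a point of large margin gives a large improvement of the weight vector.

**DNN Models (This Work).** For a deep network the consistent parameters do not form a convex set. The boundary can have exponentially many facets at unrelated scales, and thin components can lie anywhere. We therefore localize in the input space, by maintaining a few convex sets that contain almost all errors of the current network.

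| Setting | Model | Cuts | Source |
|---|---|---|---|
| Any pool, any order | Any depth | $O(v\log n)$ | Halving |
| Uniform pool on the sphere | Linear | $O(d\log\log n)$ | Diakonikolas et al. (2023) |
| Any pool, synthesis | Any depth | $\mathrm{poly}(W)$ | Theorem 6.1 |
| Log-concave pool | Any depth | $\mathrm{poly}(W)\log\log n$ | Theorem 6.2 |
| Uniform pool in a square | Two layers | $\Omega(W\log\log(n/W))$ | Theorem 6.4 |

**Outline.** Section 4 gives an algebraic constraint on boundary points. Section 5 builds two localization procedures. Section 6 states the convergence guarantees and the lower bound, and Section 7 discusses limitations. Further prior work and all proofs are in the appendices.

## 4 Key Observation: Boundary Points Satisfy a Multilinear Equation

Any $d+1$ points on a hyperplane make a determinant vanish. We show that deep networks have a substitute for this determinant that involves only polynomially many points. Put
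$$m=\lceil 6dW\log(2dL)\rceil .$$

**Theorem 4.1.** *For $i=1,\dots,m$, let $1\le r_i\le d$ and let $\ell_i:\mathbb R^W\to\mathbb R^{r_i+1}$ be a polynomial map of degree at most $L$. There is a nonzero multilinear form $P$ on $\prod_i\mathbb R^{r_i+1}$ such that $P(u_1,\dots,u_m)=0$ whenever some $\theta$ satisfies*
$$\ell_i(\theta)\ne0\quad\text{and}\quad\langle\ell_i(\theta),u_i\rangle=0\qquad\text{for all } i.$$

*Proof.* See Appendix C.

We apply this in coordinates adapted to convex sets. Let $Q$ be a compact convex set of dimension $r\ge1$, and fix a simplex $\Delta_Q\subseteq Q$ of largest $r$-dimensional volume. For $z\in Q$ with barycentric coordinates $\beta_0,\dots,\beta_r$ in $\Delta_Q$, write $\hat z=(1,\beta_1,\dots,\beta_r)$. By maximality, every $|\beta_j|\le1$.

Given a list of such sets, called *pieces*, a *scenario* is a sequence
$$\sigma=((\pi_1,Q^1),\dots,(\pi_m,Q^m))$$
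of patterns and pieces. Define $\ell_i$ by $f_{\pi_i}(z;\theta)=\langle\ell_i(\theta),\hat z\rangle$ on $Q^i$. Let $P_\sigma$ be the form from Theorem 4.1, scaled so that its largest absolute coefficient is 1.

Since $P_\sigma$ is affine in each point, substituting a new point can make it much smaller only if that point lies in a thin slab. A learner that avoids these slabs can therefore meet the boundary fewer than $m$ times.

## 5 Localizing Deep Decision Boundaries with Few Cuts

For a large absolute constant $C_0$, set
$$S=4^{N+1},\qquad M=2^{C_0W^2},\qquad H=(2^NM)^m,$$
$$T=(4dH+1)^d,\qquad a=\lceil\log 4T\rceil,\qquad \kappa=d\,2^{d+1}d!.$$
The logarithms of $S,M,H,T,\kappa$ are $\mathrm{poly}(W)$. Since $a\le C_0\,\mathrm{poly}(W)$, we can fix $C_0$ so that
$$(4aS)^d\le M.\tag{1}$$

The first procedure takes at most $M$ pieces, a finite set $Y$ of inspectable points, and $\tau\in(0,1/2]$. It uses the step size
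$$\delta=\frac{\tau^m}{4m(d+1)^m}.$$

**Algorithm 1 (Refine).** For $j=0,1,\dots$, with points $z_1,\dots,z_j$ found so far:

1. Consider each scenario $\sigma$ whose first $j$ pieces are those in which $z_1,\dots,z_j$ were found. Let $c_j(\sigma)$ be the largest absolute coefficient of $P_\sigma(\hat z_1,\dots,\hat z_j,\cdot,\dots,\cdot)$, and skip $\sigma$ if it is zero. Fix the last $m-j-1$ arguments at the basis vectors of a coefficient attaining this maximum. This leaves an affine function $A_\sigma$ on $Q^{j+1}$. Assign to that piece the *slab* $\{z\in Q^{j+1}:|A_\sigma(z)|\le\tau c_j(\sigma)\}$.
2. In each piece, group the points of $Y$ outside its slabs by the signs of its functions $A_\sigma$. Choose a *root* in each group, and label all roots by halving.
3. Inspect the points of each group, predicting the label of the root. If all agree with their roots, return the slabs.
4. Otherwise stop at the first point $x$ that disagrees with its root $x_0$, in a piece $Q$. Divide $[x_0,x]$ into $\lceil1/\delta\rceil$ equal steps. At each intermediate division point $z$, in order, inspect a point of $z+\delta(\Delta_Q-z)$, predicting the label of $x_0$. At the last division point use $x$ itself. Stop when the label changes, and call that division point $z_{j+1}$.

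**Theorem 5.1.** *Suppose $z+\delta(\Delta_Q-z)$ contains an inspectable point for every piece $Q$ and every $z\in Q$. Then Refine makes $\mathrm{poly}(W)$ cuts, for every $\tau$, and returns at most $H$ slabs. Each slab of $Q$ has volume at most $\kappa\tau\,\mathrm{vol}(Q)$, in the dimension of $Q$. Every point of $Y\cap Q$ is labeled or lies in a slab of $Q$.*

*Proof.* See Appendix D.1.

Refine cannot simply be iterated, because the logarithm of the number of pieces would grow by a factor of $m$ each time. The second procedure removes unnecessary pieces.

It takes a network $\hat h$, an integer $s$, a rate $\rho\in(0,1]$, and a family $\mathcal D$ of at most $2H$ sets, each an intersection of at most $2d$ closed halfspaces. An *error* is a pool point misclassified by $\hat h$. For a network $h$, let $\mathrm{res}(h)$ be the least number of points of $\{x\in X:h(x)\ne\hat h(x)\}$ left uncovered by at most $s$ members of $\mathcal D$. Two pool points are in the same *class* if they belong to the same members of $\mathcal D$. The sample size $v'=O(v)$ is defined in Fact B.2.

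**Algorithm 2 (Prune).** Start with $\mathcal A=\emptyset$.

1. Repeat $4a$ times:
   - Make $v'$ independent *draws*. A draw repeats the following trial until it finds an error. Choose a uniformly random class outside $\bigcup\mathcal A$, keep each of its points with probability $\rho$, and inspect the kept points with prediction $\hat h$ until the first error. If it becomes known that there is no error outside $\bigcup\mathcal A$, go to step 2.
   - Among networks that label the drawn points correctly, choose $h$ minimizing $\mathrm{res}(h)$. Add to $\mathcal A$ at most $s$ sets attaining $\mathrm{res}(h)$.
2. Keep each pool point outside $\bigcup\mathcal A$ with probability $\rho$, and inspect the kept points with prediction $\hat h$ until the first error. *Accept* $\mathcal A$ if there is none.

**Theorem 5.2.** *Prune makes $\mathrm{poly}(W)$ cuts and produces at most $4as$ sets. If $e'$ errors lie outside $\bigcup\mathcal A$, then step 2 accepts with probability $(1-\rho)^{e'}$. If $\rho\,\mathrm{res}(h^*)\le1/8$, the overall acceptance probability is at least $1/4$.*

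*Proof.* See Appendix D.2.

## 6 Active Learning and Convergence Guarantees

### 6.1 Localization for Active Learning

Both learners alternate Refine and Prune.

1. *Query synthesis.* We take $\tau$ so small that the pool points in each slab lie in a lower-dimensional affine subspace. After $d$ phases only isolated points remain.
2. *Limited queries.* The density of the pool limits $\tau$. If a piece contains about $k$ pool points, one phase reduces this to $k^{1-1/\mathrm{poly}(W)}$. Pruning may leave a few errors outside the pieces, and these are collected at the end.

Appendix E specifies both learners in full.

### 6.2 Convergence Guarantees

**Theorem 6.1 (Convergence with Query Synthesis).** *There is a randomized learner with query synthesis that, for every finite pool and every target network, labels the pool with $\mathrm{poly}(W)$ cuts in expectation.*

*Proof.* See Appendix E.1.

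**Theorem 6.2 (Convergence with Limited Queries).** *Let the pool consist of $n\ge16$ independent points from a known log-concave density on $\mathbb R^d$. There is a randomized learner with limited queries that labels the pool with $\mathrm{poly}(W)\log\log n$ cuts in expectation. The target may be any network and may depend on the pool.*

*Proof.* See Appendix E.2.

These theorems give bounds on prediction error for unseen data.

**Corollary 6.3 (Prediction Convergence).** *Let $\varepsilon\le1/16$. Given independent unlabeled samples, one can find, with probability at least $1-\varepsilon$, a network of error at most $\varepsilon$. The expected number of cuts is $\mathrm{poly}(W)$ under any distribution with query synthesis, and $\mathrm{poly}(W)\log\log(1/\varepsilon)$ under a known log-concave distribution with limited queries.*

*Proof.* Label a pool of size $O(v\varepsilon^{-1}\log(1/\varepsilon))$, return a consistent network, and apply Fact B.2. ∎

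The dependence on $n$ in Theorem 6.2 is optimal.

**Theorem 6.4 (Lower Bound).** *There are constants $c,n_0>0$ with the following property. For every integer $K\ge1$ there is a two-layer architecture on $\mathbb R^2$ with $\Theta(K)$ parameters, and for every $n\ge n_0K$ a distribution over its networks, such that every randomized learner with limited queries makes at least $cK\log\log(n/K)$ cuts in expectation on $n$ uniform points of $[0,1]^2$. The target is independent of the pool.*

*Proof.* See Appendix E.3.

## 7 Conclusion and Limitation

For ReLU networks of any depth, choosing the examples reduces the dependence of the number of cuts on the pool size from $\log n$ to $\log\log n$ on log-concave data. With query synthesis, the dependence disappears.

The results have four limitations:

1. They count cuts, so correctly predicted labels are free.
2. The learners search over all networks and are not efficient. We make no claim that the center-of-gravity or analytic-center rule attains these rates.
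3. The polynomial in $W$ has large degree, while our lower bound is linear in $W$.
4. Labels are noiseless, and Theorem 6.2 assumes that the density is known.

## References

- Angluin, D. and Dohrn, T. The power of random counterexamples. *ALT*, 2017.
- Ball, K. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 1988.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Ben-David, S., Eiron, N. and Kushilevitz, E. On self-directed learning. *COLT*, 1995.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Boucheron, S., Bousquet, O. and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- Chen, S., Klivans, A. and Meka, R. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
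- Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- Devulapalli, P. and Hanneke, S. The dimension of self-directed learning. *ALT*, 2024.
- Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. Self-directed linear classification. *COLT*, 2023.
- Doron-Arad, I., Mehalel, I. and Mossel, E. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.
- Goldman, S. and Sloan, R. The power of self-directed learning. *Machine Learning*, 1994.
- Hammersley, J. A few seedlings of research. *Sixth Berkeley Symposium*, 1972.
- Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380, 2020.
- Kayal, N. The complexity of the annihilating polynomial. *CCC*, 2009.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
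- Louche, U. and Ralaivola, L. From cutting planes algorithms to compression schemes and active learning. *IJCNN*, 2015.
- Wang, G. and Dughmi, S. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.
- Zhang, E., Zhang, F. and Pilanci, M. Active learning of deep neural networks via gradient-free cutting planes. *ICML*, 2025. arXiv:2410.02145.
- Zhu, Y. and Nowak, R. Active learning with neural networks: insights from nonparametric statistics. *NeurIPS*, 2022.

## A Prior Work

**Self-Directed Learning.** Goldman and Sloan (1994) gave mistake bounds independent of the domain size for classes such as axis-parallel boxes. Ben-David et al. (1995) showed that VC dimension does not bound self-directed complexity, so some further structure is needed. Devulapalli and Hanneke (2024) characterized this complexity by a combinatorial game. The closest result to ours is the bound of Diakonikolas et al. (2023) for halfspaces on the sphere. Their algorithm is efficient, and its dependence on dimension is linear.

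**Active Learning.** When every label is charged, Hopkins et al. (2020) label any pool under a halfspace with $\tilde O(d\log n)$ synthesized queries. Wang and Dughmi (2026) study learning rates under synthesis. Zhu and Nowak (2022) give nonparametric label bounds for neural networks. Chen et al. (2021) learn one-hidden-layer networks from real-valued queries, and Doron-Arad et al. (2026) study online regression with ReLU networks.

**Techniques.** The dimension count in Theorem 4.1 is the classical way to find annihilating polynomials; see Kayal (2009). We use it to obtain a multilinear annihilator, then substitute one argument at a time as in the Schwartz–Zippel lemma. Sampling errors follows Clarkson (1995) and is related to learning from random counterexamples (Angluin and Dohrn, 2017). Our passage from a log-concave density to a convex body is in the spirit of Ball (1988). The lower bound uses the first-moment estimate for increasing subsequences (Hammersley, 1972).

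## B Key Facts and Auxiliary Lemmas

**Fact B.1.** We have $v=O(WL\log W)$ (Bartlett et al., 2019). By Sauer's lemma, networks realize at most $(k+1)^v$ labelings of $k$ points. The halving algorithm predicts by majority among the consistent labelings, and so labels any $k$ inspectable points with at most $v\log(k+1)$ cuts (Littlestone, 1988).

**Fact B.2** (Blumer et al., 1989). For any distribution and target, draw $O((v\log(2/\varepsilon)+\log(2/\eta))/\varepsilon)$ independent points. With probability at least $1-\eta$, every network that labels them correctly has error at most $\varepsilon$. We write $v'=O(v)$ for this sample size when $\varepsilon=1/4$ and $\eta=1/2$.

**Fact B.3** (Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets has at most $\Pi$ traces on any $2n$ points. Let $\#A$ count the points in $A$ among $n$ independent draws from $\mu$. With probability at least $1-8\Pi\exp(-\Gamma/4)$, every $A$ in the family satisfies
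$$n\mu(A)-\#A\le\sqrt{\Gamma n\mu(A)},\qquad \#A-n\mu(A)\le\sqrt{\Gamma\,\#A}.$$
In particular,
$$n\mu(A)\le2\,\#A+\Gamma,\qquad \#A\le2n\mu(A)+\Gamma.\tag{2}$$

**Lemma B.4.**

*(i) The set on which two networks disagree is a union of at most $S$ convex regions, each defined by at most $2N+2$ strict or weak linear inequalities.*

*(ii) If $h^*(y)\ne h^*(y')$, there are $b\in[y,y']$ and a pattern $\pi$ such that $f_\pi(\cdot;\theta^*)$ vanishes at $b$ but not identically on $[y,y']$.*

*Proof.* Call a unit active when its input is positive. Prescribing the pattern and the label of one network imposes $N+1$ linear inequalities, and there are $2^{N+1}$ choices. Doing this for both networks gives (i).

For (ii), the output is continuous and piecewise affine on the segment. Start from the positive endpoint, let $b$ be the first zero, and let $\pi$ be the pattern just before $b$. ∎

**Lemma B.5.**

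*(i) A bounded convex set in $\mathbb R^d$ of volume at most $V$, where $V>0$, lies in a nondegenerate simplex of volume at most $2(d+2)^dV$.*

*(ii) Let $\Sigma$ be a simplex with barycentric coordinates $\beta_0,\dots,\beta_d$. Let $G$ be a bounded convex set with $\mathrm{vol}(G\cap\Sigma)\ge\gamma\,\mathrm{vol}(G)>0$. Then $G$ lies in the simplex $\{\beta_j\ge-d/\gamma\text{ for all }j\}$, whose volume is $(1+d(d+1)/\gamma)^d\,\mathrm{vol}(\Sigma)$.*

*Proof.* The set $\{\beta_j\ge-u\text{ for all }j\}$ is a dilate of the original simplex by the factor $1+(d+1)u$.

For (i), enlarge the set to a convex body of volume at most $2V$. This body satisfies $\beta_j\ge-1$ in the coordinates of its largest inscribed simplex.

For (ii), suppose $\beta_j=-u<0$ somewhere on $G$. Then $\beta_j$ ranges over an interval of length at least $u$ on $G$. Let $A$ be the supremum of the density of $\beta_j$ under Lebesgue measure on $G$. The two cones over a largest section give $\mathrm{vol}(G)\ge Au/d$. Since $0\le\beta_j\le1$ on $\Sigma$, we also have $\mathrm{vol}(G\cap\Sigma)\le A$. Hence $u\le d/\gamma$. ∎

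**Lemma B.6.** *If a known network $g$ misclassifies $e$ pool points, the pool can be labeled with $O(v\log(2+e))$ expected cuts, without knowing $e$.*

*Proof.* Maintain a set $U$ of postponed points, initially empty. In each round, draw $v'$ independent uniform errors of $g$ from $X\setminus U$. A draw scans $X\setminus U$ in a fresh random order with prediction $g$ until the first error, so it costs at most one cut. If a scan finds no error, end the rounds.

Among networks correct on the drawn points, choose one that disagrees with $g$ on the fewest pool points, and add those points to $U$. There are at most $e$ of them, because $h^*$ is a candidate. By Fact B.2, with probability at least $1/2$ they include three quarters of the remaining errors.

The number $R$ of rounds therefore has expectation $O(\log(2+e))$. Finally label $U$ by halving, at a cost of at most $v\log(1+eR)$. Jensen's inequality finishes the proof. ∎

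## C Deferred Proof in Section 4

**Proof of Theorem 4.1.** If some $\ell_i$ is identically zero, any nonzero form works. Otherwise choose for each $i$ a coordinate $p_i$ such that $\ell_{i,p_i}$ is a nonzero polynomial. For the $r_i$ indices $q\ne p_i$, put
$$w_{i,q}(\theta)=\ell_{i,p_i}(\theta)\,\mathbf e_q-\ell_{i,q}(\theta)\,\mathbf e_{p_i}.$$
When $\ell_{i,p_i}(\theta)\ne0$, these vectors span $\ell_i(\theta)^\perp$.

We require $P(w_{1,q_1}(\theta),\dots,w_{m,q_m}(\theta))$ to be the zero polynomial for every choice of $q_1,\dots,q_m$. Each of these polynomials has degree at most $mL$. The requirement is therefore a system of at most $\binom{mL+W}{W}\prod_ir_i$ homogeneous linear equations in the $\prod_i(r_i+1)$ coefficients of $P$.

Let $t=2dL\ge2$. Then $mL/W\le3.5t^2$, so
$$\binom{mL+W}{W}\le\bigl(3(3.5t^2+1)\bigr)^W<t^{6W}\le2^{m/d}\le\prod_i\frac{r_i+1}{r_i}.$$
There are more unknowns than equations, so a nonzero solution $P$ exists.

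By multilinearity, $P$ vanishes on $\prod_i\ell_i(\theta)^\perp$ for every $\theta$ in the dense set where all $\ell_{i,p_i}(\theta)\ne0$. Now take any $\theta$ and $u_1,\dots,u_m$ as in the statement, and approach $\theta$ by a sequence $\theta_k$ in that dense set. Since $\ell_i(\theta)\ne0$, the projection of $u_i$ onto $\ell_i(\theta_k)^\perp$ converges to $u_i$. Continuity gives $P(u_1,\dots,u_m)=0$. ∎

## D Deferred Proofs in Section 5

### D.1 Proof of Theorem 5.1

**Termination.** Suppose the algorithm finds $m$ points $z_1,\dots,z_m$, in pieces $Q^1,\dots,Q^m$. Measure distances in a piece by the maximum norm of its coordinates, so that its diameter is at most 2.

In a walk, consecutive division points are within $2\delta$ of each other, and each inspected point is within $2\delta$ of its division point. Thus two points of $Q^i$ with different labels lie within $4\delta$ of $z_i$. Lemma B.4(ii) gives a point $b_i\in Q^i$ within $4\delta$ of $z_i$, and a pattern $\pi_i$ such that $f_{\pi_i}(\cdot;\theta^*)$ vanishes at $b_i$ but not identically on $Q^i$.

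Let $\sigma=((\pi_i,Q^i))_{i\le m}$. By Theorem 4.1, $P_\sigma(\hat b_1,\dots,\hat b_m)=0$. The form has at most $(d+1)^m$ coefficients, and all coefficients and coordinates are bounded by 1. Changing one argument at a time gives
$$|P_\sigma(\hat z_1,\dots,\hat z_m)|\le4\delta m(d+1)^m=\tau^m.\tag{3}$$

On the other hand, $c_0(\sigma)=1$. If $c_j(\sigma)>0$, then the slab of $\sigma$ was present at stage $j$. Both endpoints of the walk that produced $z_{j+1}$ lay on the same side of this slab, so $z_{j+1}$ does too. Hence
$$c_{j+1}(\sigma)\ge|A_\sigma(z_{j+1})|>\tau c_j(\sigma).$$
It follows that $|P_\sigma(\hat z_1,\dots,\hat z_m)|=c_m(\sigma)>\tau^m$, contradicting (3). So the algorithm returns within $m$ stages.

**Cuts.** There are at most $H$ scenarios, hence at most $H$ slabs in a stage and at most $(H+1)^d$ groups in a piece. A stage costs at most $v\log(1+M(H+1)^d)$ cuts for the roots, one in step 3, and one in step 4. The total is $\mathrm{poly}(W)$. On return, every point in every group is labeled.

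**Volume.** Let $Q$ have dimension $r$, and divide $A_\sigma$ by $c_j(\sigma)$ so that its largest absolute coefficient is 1. If the slab is nonempty, some nonconstant coefficient has absolute value at least $1/(2r)$. Indeed, if the constant coefficient is $\pm1$, the absolute values of the others must sum to at least $1-\tau\ge1/2$.

The slab therefore has volume at most $4r\tau\,2^{r-1}$ inside $[-1,1]^r$. In the same coordinates, $Q$ has volume at least $1/r!$. The ratio is at most $\kappa\tau$. ∎

### D.2 Proof of Theorem 5.2

Each draw costs at most one cut, as does step 2. So there are at most $4av'+1$ cuts. The bound on $|\mathcal A|$ and the formula for acceptance follow from the construction.

The members of $\mathcal D$ involve at most $4dH$ closed halfspaces. Shifting these slightly outward preserves all pool memberships and leaves no pool point on a boundary. The number of classes is thus at most the number of cells of a hyperplane arrangement, which is at most $T$.

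For a class $c$ containing $e_c$ errors, let $q_c=1-(1-\rho)^{e_c}$. Let $\Phi\le T$ be the sum of $q_c$ over the classes outside $\bigcup\mathcal A$. Within a round, the draws are independent with a common distribution $\nu$ on errors. It satisfies
$$\nu(c)=q_c/\Phi,\qquad \nu(\{x\})\le\rho/\Phi .$$

Assume $\rho\,\mathrm{res}(h^*)\le1/8$ and $\Phi\ge1/2$. By Fact B.2, with probability at least $1/2$ the chosen network $h$ agrees with $h^*$ on $\nu$-mass at least $3/4$. On these points $h\ne\hat h$.

Since $h^*$ was a candidate, $\mathrm{res}(h)\le\mathrm{res}(h^*)$. The points of $\{h\ne\hat h\}$ left uncovered by the added sets therefore have mass at most $\rho\,\mathrm{res}(h^*)/\Phi\le1/4$. So the added sets have mass at least $1/2$. They consist of whole classes, and hence $\Phi$ drops by at least half.

The potential never increases, and $a$ halvings bring it below $1/2$. This takes at most $2a$ rounds in expectation. By Markov's inequality it happens within $4a$ rounds with probability at least $1/2$. In that event step 2 accepts with probability $\prod_c(1-q_c)\ge1-\Phi>1/2$. ∎

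## E Deferred Proofs in Section 6

### E.1 Proof of Theorem 6.1

For each nonempty $Z\subseteq X$ choose a finite set $Y_Z\subseteq\mathrm{conv}(Z)$. If $Z$ is a single point, take $Y_Z=Z$. Otherwise take $dH+1$ points in general position in $\mathrm{aff}(Z)$, so that any $d+1$ of them span $\mathrm{aff}(Z)$. Let $Y=\bigcup_ZY_Z$, which contains $X$.

Put $M_r=(4aS)^{d-r}$. By (1), $M_r\le M$. For $r=d,d-1,\dots,0$ we maintain the following invariant:

> The unlabeled pool points lie in at most $M_r$ affine subspaces of dimension at most $r$.

It holds for $r=d$. Suppose it holds for some $r\ge1$. For each of the subspaces $F$, form $Q=\mathrm{conv}(X\cap F)$. Label by halving those sets $Q$ that are single points, and use the other nonempty ones as pieces.

Since $Y$ is finite, we can choose $\tau$ so that, for every piece $Q$, the number $\kappa\tau\,\mathrm{vol}(Q)$ is smaller than the volume of every simplex of dimension $\dim Q$ with vertices in $Y\cap Q$. Run Refine. Its hypothesis holds because every point is inspectable.

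Slabs are convex. So for each returned slab $B$ that meets $Y$, the subspace $\mathrm{aff}(Y\cap B)$ has dimension less than $r$. Let $\mathcal D$ be the family of these subspaces, and let $\hat h$ be any network consistent with all labels seen.

We claim that $\mathrm{res}(h^*)=0$ for $s=SM_r$. Let $G$ be one of the convex regions on which $\hat h\ne h^*$, let $Q$ be a piece, and suppose $Z=X\cap G\cap Q$ is nonempty. By convexity, $Y_Z\subseteq G\cap Q$. These points are misclassified by $\hat h$, so they are unlabeled, so they lie in the slabs of $Q$. Some slab $B$ then contains either the single point of $Y_Z$ or $d+1$ of its points. In both cases $Z\subseteq\mathrm{aff}(Y\cap B)$. Every error of $\hat h$ lies in one of these at most $SM_r$ sets $Z$, which proves the claim.

Run Prune with $\rho=1$ until it accepts. By Theorem 5.2 this takes at most four calls in expectation. On acceptance, every pool point outside at most $4aSM_r=M_{r-1}$ members of $\mathcal D$ is labeled. This restores the invariant.

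At $r=0$ at most $M$ points remain, and we label them by halving. There are $d$ phases, each costing $\mathrm{poly}(W)$ expected cuts. ∎

### E.2 Proof of Theorem 6.2

**Reduction to a convex body.** Let $p$ be the density. The extended-valued function $\varphi=p^{-1/(d+1)}$ is convex, and so is its perspective $t\varphi(y/t)$ for $t>0$. Hence
$$\Omega_0=\{(tx,t):0<t\le p(x)^{1/(d+1)}\}$$
is convex. It is bounded because a log-concave density decays exponentially.

The map $(x,t)\mapsto(tx,t)$ has Jacobian $t^d$. So for a uniform point of $\Omega_0$, the variable $x$ has density proportional to
$$\int_0^{p(x)^{1/(d+1)}}t^d\,dt=\frac{p(x)}{d+1}.$$
By drawing $t$ from its conditional law for each pool point, the learner turns the pool into independent uniform points of $\Omega_0$.

The label of $(y,t)=(tx,t)$ is determined by $tf(y/t;\theta^*)$. By positive homogeneity, this is the output of the network in which each bias becomes a weight on the new input $t$. That architecture has at most $2W$ parameters. We may therefore assume that the pool is uniform in a known convex body $\Omega\subset\mathbb R^d$, with distribution $\mu$.

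**Regular pools.** Sets defined by at most $F=2N+d+3$ linear inequalities have at most $(2n+1)^{F(d+1)}$ traces on $2n$ points. By Fact B.3, for some $\Gamma=\mathrm{poly}(W)\log n\ge1$, the inequalities (2) hold for all such sets with probability at least $1-1/n$. If they fail, the learner predicts arbitrarily, which adds at most 1 to the expected cost. From now on fix a pool satisfying (2), and any target.

**State.** The learner maintains a network $g$, a number $k$, a rate $\rho\le1/\Gamma$, and at most $M$ sets $Q$ with $n\mu(Q)\le k$. Each $Q$ is $\Omega$ or the intersection of $\Omega$ with a simplex. Let $e$ be the unknown number of errors of $g$ outside these sets. Initially the only set is $\Omega$, the network $g$ is arbitrary, $k=n$, $\rho=1/\Gamma$ and $e=0$.

Put
$$\alpha=\frac1{8dm},\qquad\lambda=1+48d(d+1)H,$$
$$\Lambda=2\kappa\max\bigl\{(4m(d+1)^m)^d,\ ((d+2)\lambda)^d\bigr\},\qquad k_{\min}=(\Lambda\Gamma)^{1/\alpha}.$$
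Then $\log k_{\min}\le\mathrm{poly}(W)\log\log n$. While $k>k_{\min}$, the learner performs a phase consisting of a refinement and a pruning.

**Refinement.** Let $\tau=k^{-2\alpha}\le1/2$. Call $Q$ *large* if $n\mu(Q)\ge\tau k$, and *small* otherwise. We have $\tau k\ge k^{3/4}$ and $\tau^{md}=k^{-1/4}$. For large $Q$ we also have $\mu(\Delta_Q)\ge\mu(Q)/\kappa$, since $Q$ lies in the coordinate cube. Thus for $z\in Q$,
$$n\mu\bigl(z+\delta(\Delta_Q-z)\bigr)=\delta^dn\mu(\Delta_Q)\ge\frac{2k^{1/2}}{\Lambda}>\Gamma .$$
By (2), this simplex contains a pool point. So we may run Refine on the large sets with $Y=X$.

The returned slabs and the small sets number at most $2H$, and each satisfies $n\mu\le\kappa\tau k$. Enclose each in a simplex $\Sigma$ by Lemma B.5(i). Let $\mathcal D$ consist of the dilates of these simplices by the factor $\lambda$ about their centroids. Every $D\in\mathcal D$ satisfies
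$$n\mu(D)\le2((d+2)\lambda)^d\kappa\tau k\le\Lambda k^{1-2\alpha}\le k^{1-\alpha}.\tag{4}$$

Among networks consistent with all labels seen, choose $\hat h$ to minimize the number of disagreements with $g$ on pool points outside the old sets $Q$. The target is a candidate with $e$ disagreements, so $\hat h$ has at most $2e$ errors there. Its other errors are unlabeled points of the old sets, which lie in the simplices $\Sigma$. Thus at most $2e$ errors of $\hat h$ lie outside those simplices.

**The residue.** We claim that, with $s=S$,
$$\mathrm{res}(h^*)\le S(4e+8H\Gamma).\tag{5}$$
Let $G$ be a convex region on which $\hat h\ne h^*$, as in Lemma B.4(i), and suppose $\#G\ge4e+8H\Gamma$. At least half of its pool points lie in the simplices. So some $\Sigma$ has $\#(G\cap\Sigma)\ge\#G/(4H)\ge2\Gamma$. By (2),
$$n\mu(G\cap\Sigma)\ge\frac{\#(G\cap\Sigma)}4\ge\frac{\#G}{16H},\qquad n\mu(G)\le3\,\#G .$$
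Apply Lemma B.5(ii) to $G\cap\Omega$ with $\gamma=1/(48H)$. It shows that $G\cap\Omega$ lies in one member of $\mathcal D$. Each remaining region contains fewer than $4e+8H\Gamma$ pool points, which proves (5).

**Pruning.** Call Prune with $s=S$ and the current rate $\rho$ until it accepts, halving $\rho$ after each rejection. Then replace $g$ by $\hat h$, the sets by $\{D\cap\Omega:D\in\mathcal A\}$, and $k$ by $k^{1-\alpha}$. Keep the final value of $\rho$. By (1) and (4), this is a valid state. The number $J$ of phases is deterministic and is $O(\alpha^{-1}\log\log n)$.

**Cost of the phases.** Let $B_j$ be the number of calls to Prune in phase $j$. Let $Z_j$ be the value of $\rho e$ at the end of that phase, with $Z_0=0$.

By (5) and $\rho\Gamma\le1$, the first call in phase $j$ has $\rho\,\mathrm{res}(h^*)\le S(4Z_{j-1}+8H)$. After at most $\log(64SH)+\log(1+Z_{j-1})+1$ rejections, this product is at most $1/8$. Each later call accepts with probability at least $1/4$. With $b=\log(64SH)+5$, Jensen's inequality gives
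$$\mathbb EB_j\le b+\log(1+\mathbb EZ_{j-1}).$$

A call that leaves $e'$ errors outside contributes $\rho e'$ to $Z_j$ if it accepts, and nothing otherwise. Its expected contribution is $\rho e'(1-\rho)^{e'}\le1$. Summing over the calls gives
$$\mathbb EZ_j\le\mathbb EB_j .$$
Since $\log(1+2b)\le b$, induction shows that both expectations are at most $2b$ for every $j$. Each phase therefore costs $\mathrm{poly}(W)$ expected cuts.

**Conclusion.** At the end, $\mathbb E\log(1/\rho)\le\log\Gamma+2bJ$. Since $1+e\le(1+Z_J)/\rho$,
$$\mathbb E\log(1+e)\le\log(1+2b)+\log\Gamma+2bJ\le\mathrm{poly}(W)\log\log n.$$
By (2), the final network $g$ has at most $e+M(2k_{\min}+\Gamma)$ errors in the whole pool. Lemma B.6 now labels the pool with $\mathrm{poly}(W)\log\log n$ further cuts in expectation. ∎

### E.3 Proof of Theorem 6.4

**The targets.** Divide the unit square into $K$ equal vertical bands, and let $\xi\in[0,1]$ be the rescaled horizontal coordinate within a band. Independently for each band, draw $w=(w_0,w_1)$ uniformly from $[0,1/2]^2$. Label $(\xi,y)$ positive when $y>w_0+w_1\xi$.

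Replace the jumps between bands by linear ramps of total width $n^{-2}$. The boundary becomes the graph of a continuous function with at most $2K$ kinks, so a two-layer network with $\Theta(K)$ parameters realizes it. A pool point falls in a ramp with probability at most $1/n$. Ignoring the ramps therefore changes the expected cost by at most 1.

Fix one band. Condition on the learner's coins, on the points and parameters of the other bands, and on the number $n'$ of points in this band. We show that the expected number of cuts in this band is $\Omega(\log\log n')$ for large $n'$. Since $n'\ge n/(2K)$ with probability at least $1/2$, summing over bands then proves the theorem.

**Nested squares.** Each pool point gives a line $w_0=y-\xi w_1$ in parameter space. With $w_1$ horizontal, its slope lies in $[-1,0]$. A random such line meets a given axis-parallel square of side $s$ in $[0,1/2]^2$ with probability between $s$ and $2s$.

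Let $R_0=[0,1/2]^2$. Given a square $R_j$ of side $s_j$, put $k_j=n's_j$ and $q_j=\lceil k_j^{3/4}\rceil$. Divide $R_j$ into a $q_j\times q_j$ grid, and let $R_{j+1}$ be the cell containing $w$. For large $k_j$ we have $k_{j+1}\ge k_j^{1/5}$. So $k_j$ exceeds any fixed constant for $\Omega(\log\log n')$ values of $j$.

Let $t_j$ be the first time the learner inspects a point whose line meets $R_j$. The intervals $[t_j,t_{j+1})$ are disjoint. It suffices to show that, for large $k_j$, the $j$-th interval contains a cut in this band with probability at least $1/2$. Every pool point is inspected, so
$$\Pr(t_{j+1}=\infty)\le\exp(-k_{j+1}).$$

**A simulated run.** Condition on $R_j$, and abbreviate $s_j,k_j,q_j$ to $s,k,q$. Simulate the learner as follows. If the line of an inspected point meets $R_j$, confirm the learner's prediction. Otherwise return the true label, which does not depend on the position of $w$ in $R_j$. Stop if no parameter in $R_j$ remains consistent.

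For each inspected line, record its intersection with the convex set of parameters in $R_j$ that are consistent with the earlier answers. This gives a family of segments, each lying on one side of every earlier recorded line. In particular, the segments do not cross. Given $R_j$, they are independent of $R_{j+1}$.

Suppose $t_{j+1}<\infty$ and there is no cut in this band during $[t_j,t_{j+1})$. Then the real and simulated runs agree before time $t_{j+1}$. All earlier lines miss $R_{j+1}$, so the whole of $R_{j+1}$ is still consistent at that time. Hence $R_{j+1}$ meets a recorded segment. It remains to show that few grid cells do.

**Total length.** The expected number of recorded segments is at most $2k$. Divide $R_j$ into $u=\lceil k^{1/3}\rceil$ vertical strips. The segments spanning a given strip do not cross, so their pairs of left and right heights form a chain in the coordinatewise order.

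For a random line, this pair of heights has density at most $u/s$. Both heights of a spanning segment lie in a fixed interval of length $s$. The expected number of chains of length $\ell$ among all pool lines is therefore at most
$$(n')^\ell\Bigl(\frac us\Bigr)^{\ell}\Bigl(\frac{s^\ell}{\ell!}\Bigr)^2=\frac{(ku)^\ell}{(\ell!)^2}\le\Bigl(\frac{9ku}{\ell^2}\Bigr)^{\ell}.$$
This is at most $4^{-\ell}$ for $\ell\ge6\sqrt{ku}$. So the longest chain has expected length at most $8\sqrt{ku}$.

Each segment consists of parts spanning whole strips and at most two end parts. The expected total horizontal length is thus at most
$$8s\sqrt{ku}+\frac{4ks}{u}\le16sk^{2/3}.$$
A segment of horizontal length $x$ and slope in $[-1,0]$ meets at most $3(xq/s+2)$ grid cells. Since $R_{j+1}$ is uniform among the $q^2$ cells, it meets a recorded segment with probability at most
$$\frac{3(16qk^{2/3}+4k)}{q^2}\le48k^{-1/12}+12k^{-1/2}.$$
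Together with $\exp(-k_{j+1})$, this is below $1/2$ once $k$ exceeds an absolute constant. ∎
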